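# Ties and the Limits of Decomposable Performance Bounds for Dynamic Selection Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic selection problem with $S$ items and a fixed horizon, the Lagrangian bound can exceed the optimal value by an amount of order $\sqrt S$. We ask how much of this slack can be removed by an information relaxation bound whose inner problem separates across items.

Suppose first that each item's penalty depends only on its own uncertainties, as the Lagrangian penalty of Brown and Smith does. For independent items drawn from a fixed population, and almost all budgets proportional to $S$, the best such penalty lowers the Lagrangian bound by only $O(\log S)$ in expectation. With finitely many item types, the improvement is $O(1)$.

If penalties may depend on the whole scenario, the best bound equals the value of a problem with divisible items. Ties then allow diversification. In a screening example, the bound asymptotically removes exactly a fraction $\sqrt\theta$ of the slack, where $\theta$ is the tiebreaking probability.

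Small differences in rewards largely remove this obstacle. Take any problem with bounded rewards and perturb its selection rewards by independent uniform amounts on $[0,\sigma]$. For the perturbed problem, the best bound has expected error $O(\min\{S^{1/2},(S/\sigma)^{1/3}\})$. This rate is sharp in the worst case.

**Keywords:** dynamic programming, restless bandits, information relaxations, Lagrangian relaxations, smoothed analysis

## 1. Introduction

An employer screening applicants over several rounds, like a retailer revising an assortment, must repeatedly decide which of $S$ items receive a limited number of slots. The decision maker (DM) can rarely compute an optimal policy, so heuristics are judged against upper bounds. Brown and Smith (2020), BS hereafter, showed that a Lagrangian index policy with suitable tiebreaking is within $O(\sqrt S)$ of the Lagrangian bound when the horizon is fixed.

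To learn whether the remaining gap belongs to the policy or to the bound, BS tightened the bound with an information relaxation. The DM sees the future, pays a penalty built from the Lagrangian, and solves a deterministic problem that a second Lagrangian relaxation separates across items. In their experiments this helped for small $S$ but not for large $S$. They also suspected that it helps least when tiebreaking matters most.

Was the penalty poorly chosen, or is there slack that no bound of this form can detect? We show that both occur. Penalties that treat each item in isolation generically miss almost all slack of order $\sqrt S$. Penalties that use the whole scenario can do much better while keeping the decomposition, but ties limit them as well. We determine how large a perturbation of the rewards must be to overcome this limit.

### 1.1. Literature Review

Information relaxation bounds were developed by Brown, Smith and Sun (2010), and Desai et al. (2012) optimize penalties over parametric families. The closest work is BS and Ye et al. (2018), who combine information and Lagrangian relaxations and show that the result is never worse than the Lagrangian bound. Neither determines the size of the improvement for large $S$. Brown and Zhang (2023) show, under broad conditions, that the separable approximate linear programs of Adelman and Mersereau (2008) improve on the Lagrangian bound by at most a constant. Our Theorem 1 is a counterpart for the stronger bounds obtained from information relaxations.

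Under nondegeneracy conditions, the Lagrangian bound has bounded slack (Zhang and Frazier 2021, Gast et al. 2021). Yan et al. (2024) show that the slack can otherwise be of order $\sqrt S$. For identical items with a unique fluid solution, they obtain a policy within a polylogarithmic amount of optimal from a Gaussian stochastic program. Our concern is with bounds that decompose by item, and our Theorem 2 allows arbitrary items.

Scenario-dependent multipliers are classical in stochastic programming (Rockafellar and Wets 1976, Dentcheva and Römisch 2004). Brown and Zhang (2022) use multipliers that depend on a shared signal and obtain a square-root guarantee. Shapley–Folkman bounds on the duality gap (Aubin and Ekeland 1976, Udell and Boyd 2016) grow with the number of linking constraints, which is exponential in $S$ here. Bonnans et al. (2023) avoid this dependence when the coupling is smooth, which a hard budget is not. Dey et al. (2026) treat two-stage packing programs with random data and polynomially many scenarios. We instead perturb only the rewards of an arbitrary problem, in the spirit of Spielman and Teng (2004). We know of no earlier gap bound below order $\sqrt S$ at this level of generality.

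### 1.2. Contributions and Outline

Our main contributions are:

(i) a proof that penalties based on each item's own uncertainties improve the Lagrangian bound by only $O(\log S)$, for independent items from a fixed population and almost all proportional budgets (Theorem 1);

(ii) an identification of the best decomposable bound, and an exact calculation of the slack that ties hide from it in an example (Propositions 2 and 4); and

(iii) matching upper and lower bounds, for every fixed horizon $T\ge2$, on its worst-case error under uniform reward perturbations (Theorem 2).

The third is the main result. We define the model and bounds in §2 and treat the three contributions in §§3–5. Longer proofs are in the appendices.

## 2. The Dynamic Selection Problem

### 2.1. General Model

There are periods $t=1,\dots,T$ and items $s=1,\dots,S$. The decision $u_{t,s}\in\{0,1\}$ indicates whether item $s$ is selected in period $t$. Decisions must satisfy the linking constraints

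$$\sum_s u_{t,s}\le N_t, \tag{1}$$

where $\mathbf N=(N_1,\dots,N_T)$ is a vector of nonnegative integers.

The scenario $\omega=(\omega_1,\dots,\omega_{T-1})$ takes finitely many values, and $\omega_t$ is revealed at the end of period $t$. Let $\mathcal F_t$ be the information available at the start of period $t$. For one item's decision sequence $u\in\{0,1\}^T$, write $u^t=(u_1,\dots,u_t)$. Item $s$ earns an $\mathcal F_t$-measurable reward $r_{t,s}(u^t)$ in period $t$, and $R_s(u)=\sum_t r_{t,s}(u^t)$ in total. We scale rewards so that those of each period lie in an interval of length one.

An *item policy* chooses an $\mathcal F_t$-measurable $u_t$ in each period. A *mixed* item policy randomizes over these independently of $\omega$. Equivalently, it specifies $\mathcal F_t$-measurable selection probabilities $p_{t,s}(u^{t-1})$. Let $V^*$ be the largest expected total reward of a collection of item policies that satisfies (1) in every scenario.

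The items are *independent* if $\omega$ consists of independent components, one per item, and each item's rewards depend only on its own component. The model of BS is such a case: an item's component lists its random transition maps $(x,u)\mapsto\tilde\chi_{t,s}(x,u)$. These maps are independent over time, so revealing them after the fact does not change $V^*$.

### 2.2. Lagrangian and Information Relaxation Bounds

A *price process* $\lambda$ specifies an $\mathcal F_t$-measurable $\lambda_t\ge0$ for each period. Starting from $V^\lambda_{T+1,s}=0$, define

$$Q^\lambda_{t,s}(u^t)=r_{t,s}(u^t)-\lambda_tu_t+\mathbb E[V^\lambda_{t+1,s}(u^t)\mid\mathcal F_t],\qquad V^\lambda_{t,s}(u^{t-1})=\max_{u_t}Q^\lambda_{t,s}(u^t),$$

and let

$$\Lambda(\lambda)=\sum_tN_t\,\mathbb E\lambda_t+\sum_sV^\lambda_{1,s}.$$

The Lagrangian bound $L$ is the minimum of $\Lambda$ over deterministic prices.

A penalty $z=\sum_s z_s(u_s,\omega)$ is *decomposable* if each $z_s$ has nonpositive mean under every item policy. With independent items, it is *local* if, in addition, $z_s$ depends on $\omega$ only through the component of item $s$. Both kinds may be tuned using all the problem data. The associated bounds are

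$$\hat B(z)=\mathbb E\Big[\max_{u\text{ satisfying }(1)}\sum_s(R_s-z_s)(u_s)\Big],$$

$$B(z)=\mathbb E\Big[\min_{\mu\ge0}\Big\{\mu\cdot\mathbf N+\sum_s\max_{u\in\{0,1\}^T}\big((R_s-z_s)(u)-\mu\cdot u\big)\Big\}\Big].$$

They satisfy $V^*\le\hat B(z)\le B(z)$. The second bound has the form that BS compute. BS also restrict selections according to item labels (end of their §7.1); we impose no such restriction.

Each price process generates the decomposable penalty

$$z^\lambda_s(u)=\sum_{t<T}\big(V^\lambda_{t+1,s}(u^t)-\mathbb E[V^\lambda_{t+1,s}(u^t)\mid\mathcal F_t]\big).$$

Telescoping gives

$$R_s(u)-\lambda\cdot u-z^\lambda_s(u)=V^\lambda_{1,s}-\sum_t\big(V^\lambda_{t,s}(u^{t-1})-Q^\lambda_{t,s}(u^t)\big)\le V^\lambda_{1,s}. \tag{2}$$

Taking $\mu=\lambda(\omega)$ shows that $B(z^\lambda)\le\Lambda(\lambda)$. With independent items and optimal deterministic prices, $z^\lambda$ is the Lagrangian penalty of BS. It is local, as is any penalty generated in this way from an additively separable value function approximation.

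### 2.3. A Two-Period Screening Example

There are $S$ applicants. In period 1 the DM may screen any number of them ($N_1=S$) at a cost of $1/4$ each. Screening reveals an independent fair coin $\xi_s\in\{0,1\}$. In period 2 the DM may admit $N\le S/2$ applicants. Admission earns 1 for a screened applicant with $\xi_s=1$, and 0 otherwise.

Let $y_s$ indicate screening and put $G=\sum_sy_s\xi_s$. With optimal admissions, the expected reward is

$$\mathbb E\min\{G,N\}-\tfrac12\mathbb EG=\tfrac12N-\tfrac12\mathbb E|G-N|. \tag{3}$$

The Lagrangian bound is $L=N/2$, with prices $(0,1/2)$. At these prices screening and not screening are tied, and the relaxation screens each applicant with probability $2N/S$.

Let $X_n$ be binomial with $n$ fair trials. Then $\mathbb E|X_n-n/2|$ lies between $\sqrt{n/8}$ (Szarek 1976) and $\sqrt n/2$, and is asymptotic to $\sqrt{n/(2\pi)}$. Since $G$ is symmetric about its mean,

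$$\mathbb E|G-N|\ge\max\{\mathbb E|G-\mathbb EG|,\ |\mathbb EG-N|\}. \tag{4}$$

Using the first term for $n\ge N$ and the second for $n<N$ gives

$$\mathbb E|X_n-N|\ge\sqrt{N/8}\qquad\text{for all }n\ge0,\ N\ge1. \tag{5}$$

## 3. Local Penalties

### 3.1. The Best Local Bound

In this section the items are independent. An item's *type* specifies its rewards and the distribution of its component on a common finite set. Types are drawn independently from a fixed population and are known to the DM. Identical items are a special case. Let $B_{\rm loc}$ be the infimum of $\hat B(z)$ over local penalties. By (2), $B_{\rm loc}\le L$.

A *rule* assigns a mixed item policy to each type. Let $\phi(b)$ be the largest mean reward of a rule whose mean selection vector is at most $b$, where means include the draw of the type. The function $\phi$ is concave and nondecreasing. We take $N_t=\lfloor\alpha_tS\rfloor$ with $\alpha>0$ and require, for some $\lambda$, $\kappa\ge0$ and $\rho>0$,

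$$\phi(b)\ge\phi(\alpha)+\lambda\cdot(b-\alpha)-\kappa\|b-\alpha\|^2\qquad\text{whenever }\|b-\alpha\|\le\rho. \tag{6}$$

Here $\|\cdot\|$ is the maximum norm.

Condition (6) holds for almost every $\alpha$, because a concave function has a second-order expansion almost everywhere (Alexandrov's theorem; Evans and Gariepy 1992, §6.4). With finitely many types, $\phi$ is piecewise linear, and (6) holds with $\kappa=0$ wherever $\phi$ is differentiable.

**Theorem 1** (Local penalties). *In this setting, if (6) holds, there is a constant $C$ independent of $S$ such that*

$$\mathbb E[L-B_{\rm loc}]\le C(1+\kappa\log S),$$

*where the expectation is over the types.*

*Proof.* See Appendix A.1. ∎

A local penalty charges the DM for using an item's own future, but not for using the futures of other items. The clairvoyant DM can therefore process the items one at a time, running each through the whole horizon and adjusting later items to the capacity that remains. This is an online allocation problem with $S$ arrivals, to which we apply the re-solving martingale of Jasin and Kumar (2012) and Jasin (2014).

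The proof does not depend on how an item's uncertainty is represented. In particular, it covers the known-demands and known-signals relaxations of BS.

### 3.2. Applicant Screening Example

Theorem 1 would say little if the Lagrangian bound were already tight. Consider the example in §3.5 of BS, with $T=5$, uniform priors, Bernoulli signals, and $N_t=S/4$.

**Proposition 1** (Undetected slack). *In this example there are constants $c,C>0$ such that $L-V^*\ge c\sqrt S$ and $L-B_{\rm loc}\le C$ for all $S$ divisible by 4.*

*Proof.* See Appendix A.2. ∎

Thus the square-root gap that BS observed in this example is unavoidable for any policy, and no local penalty can certify this.

## 4. Decomposable Penalties

### 4.1. The Divisible Problem

Define

$$D=\max\Big\{\sum_s\mathbb E[R_s]\ :\ \sum_s\mathbb P(u_{t,s}=1\mid\omega)\le N_t\ \text{ for all }t,\omega\Big\}, \tag{7}$$

where the maximum is over mixed item policies. One may picture each item as split into pieces that follow different policies but share the same random outcomes. The Lagrangian relaxation averages (1) over both scenarios and tiebreaking. Problem (7) averages it over tiebreaking only.

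The next result follows from standard duality arguments; compare Brown and Smith (2014).

**Proposition 2** (Best decomposable bound). *The minimum of $B(z)$ over decomposable penalties and the minimum of $\Lambda(\lambda)$ over price processes both equal $D$. In particular, $V^*\le D\le L$.*

*Proof.* Problem (7) is a feasible finite linear program in the mixing weights. Its period-$t$ constraints depend on $\omega$ only through $\mathcal F_t$, so dualizing them gives $D=\min_\lambda\Lambda(\lambda)$. For a minimizer, (2) gives $B(z^\lambda)\le D$.

Conversely, take a decomposable $z$ and a solution of (7). For each $\omega$ and $\mu\ge0$, the expression minimized in $B(z)$ is at least $\sum_s\mathbb E[R_s-z_s\mid\omega]$ under this solution. Taking expectations and using $\mathbb Ez_s\le0$ gives $B(z)\ge D$. ∎

Although (7) is very large, conditional sampling (Shapiro 2006) gives an upper estimate of its value. Build a tree in which every node before period $T$ has $M$ equally likely children, drawn independently from the appropriate conditional distribution. Let $D_M$ be the value of (7) on this tree.

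**Proposition 3** (Sampling). *$D\le\mathbb ED_M\le D+2^{T/2+1}TS/\sqrt M$.*

*Proof.* See Appendix B. ∎

For fixed $T$, taking $M=S^2$ gives bounded bias and a linear program of polynomial size.

### 4.2. Ties and Diversification

**Proposition 4** (Ties). *In the example of §2.3, let $N=\lfloor\theta S/2\rfloor$ with $0<\theta<1$. As $S\to\infty$,*

$$L-V^*\sim\tfrac12\sqrt{N/\pi},\qquad \frac{L-D}{L-V^*}\to\sqrt\theta,\qquad L-B_{\rm loc}=O(1).$$

*Proof.* Both $V^*$ and $D$ maximize (3), over $y\in\{0,1\}^S$ and $y\in[0,1]^S$ respectively. Since $\mathbb E|G-N|$ is convex and symmetric in $y$, a constant $y_s=y$ is optimal for $D$. Thus $G=X_n$ in the first problem and $G=yX_S$ in the second.

The choices $n=2N$ and $y=2N/S$ make $\mathbb E|G-N|$ asymptotic to $\sqrt{N/\pi}$ and $\sqrt{\theta N/\pi}$. By the second term in (4), any better choice has $\mathbb EG=N+O(\sqrt S)$. By the first term, it then has the same asymptotic value.

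Finally, $\phi(b)=b_2/2$ near $\alpha=(1,\theta/2)$, so Theorem 1 applies with $\kappa=0$. ∎

The real DM must screen about $2N$ whole applicants. The relaxation screens a fraction $\theta$ of everyone, which costs the same and multiplies the variance by $\theta$.

Solving the inner problem exactly does not help here. Given $\omega$, screen each applicant with probability $y_s$, arranging that the number screened with $\xi_s=1$ is $\lfloor G\rfloor$ or $\lceil G\rceil$. (Systematic sampling, described in Appendix C.1, does this.) Then admit optimally. Each applicant's decisions have the conditional law of a mixed item policy, so the expected penalty is nonpositive. Because $N$ is an integer, the expected reward is still (3). Hence $\hat B(z)\ge D$ for every decomposable $z$ in this example, whatever the screening costs.

## 5. Analysis of the Best Decomposable Bound

Diversification is free when items are tied. We now ask how much it can be worth when their rewards differ slightly.

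Start from any problem of §2.1; the items need not be identical or independent. For each $s$ and $t<T$, add $\epsilon_{t,s}u_{t,s}$ to the reward, where the $\epsilon_{t,s}$ are independent and uniform on $[0,\sigma]$. The perturbation is drawn once, independently of $\omega$, and is known to the DM. Write $D(\epsilon)$ and $V^*(\epsilon)$ for the values of the perturbed problem.

**Theorem 2** (Cube-root law). *Let $T\ge2$ and $0<\sigma\le1/2$, and put $\Gamma=\min\{S^{1/2},(S/\sigma)^{1/3}\}$.*

*(i) For every problem,*
$$\mathbb E[D(\epsilon)-V^*(\epsilon)]\le\tfrac98T^3\,\Gamma.$$

*(ii) For every $S\ge640$, there is a problem with independent items, identical before perturbation, for which*
$$\mathbb E[D(\epsilon)-V^*(\epsilon)]\ge\Gamma/640.$$

*Proof.* See Appendices C.1 and C.2. ∎

The upper bound does not involve the number of states or scenarios, and it requires no uniqueness or nondegeneracy condition. For fixed $T$, the worst-case expected error is $o(\sqrt S)$ if and only if $\sigma\sqrt S\to\infty$.

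The proof of (i) uses the low-order digits of the rewards as a tiebreaker. We round the perturbations to a grid of width $\eta$ and solve the divisible problem for the rounded rewards. We then use the discarded digits to decide which fractional selections to carry out.

If $m$ measures the number of fractional decisions, violations of (1) cost order $\sqrt m$. However, the tiebreaker favors items with larger rewards and so gains order $\eta m$. The net loss is $O(1/\eta)$ whatever the value of $m$. Rounding the rewards costs $O(S\eta^2/\sigma)$, and balancing these two terms gives the cube root.

The two theorems separate local from decomposable penalties within a single problem.

**Corollary 1** (Separation). *In the example of §2.3, let $N=\lfloor\theta S/2\rfloor$ and let the screening costs be independent and uniform on $[1/4,1/4+\sigma]$. For fixed $\theta\in(0,1)$ and $\sigma\in(0,1/8]$,*

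$$\mathbb E[L-V^*]=\Omega(\sqrt S),\qquad \mathbb E[L-B_{\rm loc}]=O(\log S),\qquad \mathbb E[D-V^*]=O(S^{1/3}).$$

*Proof.* See Appendix C.3. ∎

Here local penalties remove a vanishing fraction of the slack. The best decomposable penalty removes all but a vanishing fraction.

## 6. Conclusions

For large problems of the kind studied in §3, tuning a local penalty cannot expose slack of order $\sqrt S$. Each item's penalty must respond to the outcomes of the other items, and scenario-dependent prices are sufficient to obtain the best decomposable bound. That bound can still miss a constant fraction of the slack when many items are tied, but its expected error is $O(S^{1/3})$ after a uniform perturbation of fixed size.

Two questions remain. The example in Theorem 2(ii) uses the sharp edge of the uniform density, so smoother perturbations may give a smaller exponent. Also, label restrictions like those of BS break the symmetry on which diversification relies. It would be useful to know when they can take the place of a perturbation.

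## A. Proofs for §3: Local Penalties

### A.1. Proof of Theorem 1

By concavity, (6) forces $\lambda$ to be the supergradient of $\phi$ at $\alpha$, and $\lambda\ge0$. Therefore

$$\mathbb EV^\lambda_{1,s}=\sup_b\{\phi(b)-\lambda\cdot b\}=\phi(\alpha)-\lambda\cdot\alpha,$$

and so $\mathbb EL\le\mathbb E\Lambda(\lambda)\le S\phi(\alpha)$. It suffices to construct clairvoyant decisions that satisfy (1), have nonpositive expected penalty, and earn nearly $S\phi(\alpha)$.

*Construction.* Shrink $\rho$ so that $\rho\le\min_t\alpha_t/2$, and let $k_0=\lceil1/\rho\rceil+1$. Process the items in the order $k=S,S-1,\dots,1$, starting with $b_S=\alpha$.

As long as $k\ge k_0$ and $\|b_k-\alpha\|\le\rho$, apply to item $k$ a rule attaining $\phi(b_k)$. (The maximum is attained because the achievable pairs of mean selections and mean reward form a compact set.) Let $w_k\le b_k$ be the rule's mean selection vector and $u_k$ the realized one. Set

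$$b_{k-1}=b_k-\frac{u_k-w_k}{k-1}.$$

Let $\tau$ be the first index at which the condition fails. Never select items $\tau,\dots,1$, and set $b_k=b_\tau$ for $k\le\tau$.

*Feasibility.* The update gives $(k-1)b_{k-1}\le kb_k-u_k$. Hence $\sum_{j>k}u_j\le S\alpha-kb_k$ for $k\ge\tau$. If $k>\tau$, every coordinate of $kb_k$ is at least $k\rho\ge1$, so $\sum_{j\ge k}u_j\le S\alpha$. The left side is an integer vector, so (1) holds.

*Penalty.* Condition on all types, and on the scenario components and randomization of the items $j>k$. Item $k$ then follows a mixed item policy that uses only its own component, whose distribution is unaffected by the additional conditioning. Thus $\mathbb E[z_k\mid\text{types}]\le0$ for every local penalty. It follows that $\mathbb EB_{\rm loc}$ is at least the expected reward of the construction.

*Reward.* As $k$ decreases, $b_k$ is a martingale with $\|b_{k-1}-b_k\|\le1/(k-1)$. Since $\sum_{j\ge k}j^{-2}\le2/k$, we have $\mathbb E\|b_k-\alpha\|^2\le2T/k$. For $k\ge k_0$, Azuma's inequality gives

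$$\mathbb P(\tau\ge k)\le\mathbb P(\|b_k-\alpha\|>\rho)\le2Te^{-\rho^2k/4}.$$

Hence $\mathbb E\tau\le k_0+8T/\rho^2$.

The expected reward is $\mathbb E[\sum_{k>\tau}\phi(b_k)+\tau\phi(0)]$. By (6) and $\phi(\alpha)-\phi(0)\le T$, it is at least

$$S\phi(\alpha)-T\,\mathbb E\tau+\lambda\cdot\mathbb E\sum_{k>\tau}(b_k-\alpha)-2\kappa T(1+\log S).$$

Because $\mathbb Eb_k=\alpha$ for every $k$,

$$\mathbb E\sum_{k>\tau}(b_k-\alpha)=-\mathbb E[\tau(b_\tau-\alpha)].$$

This has norm at most $(\rho+1)\mathbb E\tau$, which completes the proof. ∎

### A.2. Proof of Proposition 1

Write $N=S/4$. BS (§3.5, Table 1) give the optimal prices $\lambda=(\frac1{30},\frac1{30},\frac1{30},\frac1{30},\frac35)$ and six item policies that are optimal at these prices. Their selection vectors are

$$0,\quad(0,0,1,0,\tfrac12),\quad(0,0,0,1,\tfrac12),\quad(1,0,0,\tfrac12,\tfrac13),\quad(0,1,\tfrac12,0,\tfrac13),\quad(0,0,1,\tfrac12,\tfrac13).$$

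These vectors are affinely independent, and $\alpha=(\frac14,\dots,\frac14)$ is their mixture with positive weights $(.3,.025,.075,.25,.25,.1)$. Thus $\phi$ is affine near $\alpha$, and Theorem 1 gives $L-B_{\rm loc}\le C$.

For the lower bound, let $n_t$ be the number of applicants selected in period $t$ by an optimal policy. By (2),

$$\Delta:=L-V^*=\mathbb E\Big[\sum_t\lambda_t(N-n_t)+\sum_{t,s}(V^\lambda_{t,s}-Q^\lambda_{t,s})\Big].$$

All terms are nonnegative, and each positive term is bounded below by a constant. Therefore the expected numbers of unused slots, and of decisions that are suboptimal at prices $\lambda$, are $O(\Delta)$.

Describe an applicant's state by the numbers of positive and negative signals. Call an applicant *irregular* if it is ever screened in a state other than $(0,0)$ or $(1,0)$. Its first such screening occurs in state $(0,1)$, $(1,1)$ or $(2,0)$. In the item dynamic program these states have values $0$, $0$ and $3/20$. Screening there yields at most

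$$-\tfrac1{30},\qquad-\tfrac1{30}+\tfrac12\cdot\tfrac1{150},\qquad-\tfrac1{30}+\tfrac34\cdot\tfrac15+\tfrac14\cdot\tfrac1{150},$$

respectively, where $1/150$ is the largest value of state $(2,1)$. Each is strictly suboptimal, so the expected number of irregular applicants is $O(\Delta)$.

Let $G$ count the applicants whose final posterior mean exceeds $3/5$. Only irregular applicants can have mean exactly $3/5$. Thus $|G-N|$ is at most the sum of the numbers of unused admission slots, suboptimal admission decisions, and irregular applicants. Hence $\mathbb E|G-N|=O(\Delta)$.

Similarly, let $n\le N$ count the period-4 screenings in states $(0,0)$ and $(1,0)$. Then $\mathbb E(N-n)=O(\Delta)$. Given the history through the period-4 decisions, $G$ is a sum of independent Bernoulli variables. Of these, $n$ have success probability $1/2$ or $2/3$, so the variance $v$ is at least $2n/9$.

Conditionally on this history, let $Z$ be the difference of two independent copies of $G$. Then $\mathbb EZ^2=2v$ and $\mathbb EZ^4\le2v+12v^2$. For $n\ge1$, Hölder's inequality gives

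$$2\,\mathbb E|G-N|\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge c_1\sqrt n\ge\frac{c_1n}{\sqrt N}$$

for an absolute constant $c_1>0$. Averaging over histories yields $O(\Delta)\ge c_1(N-O(\Delta))/\sqrt N$. Therefore $\Delta\ge c\sqrt S$. ∎

## B. Proof of Proposition 3

An optimal solution of (7) remains feasible on the sampled tree, and its sample value has mean $D$. Thus $\mathbb ED_M\ge D$.

For the other inequality, restrict an optimal price process to the tree. Then $D_M$ is at most the sample version of $\Lambda(\lambda)$, in which the term $\sum_tN_t\mathbb E\lambda_t$ is estimated without bias.

Since $\lambda\ge0$ and never selecting is allowed, each $V^\lambda_{t,s}$ lies in an interval of length $T$. Let $e_t$ be the largest root-mean-square error of its sample version, over all histories. Each of the two continuation values in the recursion is estimated with root-mean-square error at most $e_{t+1}+T/(2\sqrt M)$. Therefore

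$$e_t\le\sqrt2\,\big(e_{t+1}+T/(2\sqrt M)\big),\qquad e_T=0.$$

This gives $e_1\le2^{T/2+1}T/\sqrt M$. Summing over items completes the proof. ∎

## C. Proofs for §5: Analysis of the Best Decomposable Bound

### C.1. Proof of Theorem 2(i)

We use two lemmas. The first is a randomized rounding argument. Like Hong et al. (2023), it tracks virtual copies of the items.

Let $p$ be feasible for (7), and let the $g_{t,s}$ be independent and uniform on $[0,1]$, independently of $\omega$. For $t<T$, define virtual decisions by

$$\tilde u_{t,s}=\mathbf 1\{g_{t,s}>1-p_{t,s}\},\qquad\text{where }p_{t,s}=p_{t,s}(\tilde u_s^{\,t-1}). \tag{8}$$

In period $T$ use systematic sampling. Place intervals of lengths $p_{T,s}$ end to end, and select the items whose intervals meet a uniformly shifted copy of the integers. Item $s$ is then selected with probability $p_{T,s}$, and the number selected is $\sum_sp_{T,s}$ rounded up or down. Given $\omega$, each item's virtual decisions have the law prescribed by $p$. Put

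$$m=\sum_s\sum_{t<T}\mathbb E[p_{t,s}(1-p_{t,s})].$$

**Lemma 1.** *The virtual decisions can be modified nonanticipatively to satisfy (1), at an expected loss of at most $T^2\sqrt m$. This holds for rewards perturbed by any $\epsilon$ with entries in $[0,\sigma]$, even if $\epsilon$ depends on $g$.*

*Proof.* Fix $t$ and condition on $\omega$. Let $U_s=\tilde u_{t,s}$ if $t<T$, and $U_s=p_{T,s}$ if $t=T$. The $U_s$ lie in $[0,1]$, are conditionally independent, and have conditional means summing to at most $N_t$.

Reveal $\tilde u_{1,s},\dots,\tilde u_{T-1,s}$ in order. At step $j$, the two possible conditional means of $U_s$ differ by at most one. The martingale increment therefore has conditional variance at most $p_{j,s}(1-p_{j,s})$. Summing over $j$ and $s$ gives $\mathbb E\operatorname{Var}(\sum_sU_s\mid\omega)\le m$.

The expected positive part of a centered random variable is at most half its standard deviation. With Jensen's inequality, this gives

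$$\mathbb E\Big(\sum_sU_s-N_t\Big)^+\le\tfrac12\sqrt m.$$

The same bound holds for $\mathbb E(\sum_s\tilde u_{t,s}-N_t)^+$. For $t=T$ this is because $x\mapsto(x-N_T)^+$ is linear between consecutive integers.

Now follow the virtual decisions, but whenever (1) would be violated, retire just enough of the selected items and never select them again. At most $(\sum_s\tilde u_{t,s}-N_t)^+$ items are retired in period $t$. Items that are never retired earn their virtual rewards, and each retired item loses at most $2T$. The expected loss is at most $2T\cdot T\cdot\frac12\sqrt m$. ∎

The second lemma resembles the stability estimates for perturbed optimization in Kalai and Vempala (2005). Divide $[0,\sigma]$ into cells of equal width $\eta$, and let $\bar\epsilon_{t,s}$ be the midpoint of the cell containing $\epsilon_{t,s}$.

**Lemma 2.** *$\mathbb ED(\epsilon)-\mathbb ED(\bar\epsilon)\le ST\eta^2/(8\sigma)$.*

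*Proof.* The function $D(\epsilon)$ is a maximum of affine functions whose coefficients are selection probabilities. As a function $f$ of any one coordinate, it is therefore convex with slopes in $[0,1]$.

Consider a cell with midpoint $c$, and let $d$ be the increase in slope across its interior. The mean of $f$ on the cell exceeds $f(c)$ by

$$\frac1\eta\int_0^{\eta/2}\big(f(c+x)+f(c-x)-2f(c)\big)\,dx\le\frac{\eta d}{8}.$$

Each cell has probability $\eta/\sigma$, and the increases $d$ sum to at most one. Rounding one coordinate thus costs at most $\eta^2/(8\sigma)$ in expectation. Round the coordinates one at a time, using their independence. ∎

*Proof of Theorem 2(i).* First fix $\epsilon$, take $p$ optimal for $D(\epsilon)$, and apply Lemma 1 with fresh randomization. Since $m\le ST/4$,

$$D(\epsilon)-V^*(\epsilon)\le\tfrac12T^{5/2}\sqrt S. \tag{9}$$

Next write $\epsilon_{t,s}=\bar\epsilon_{t,s}+\eta(g_{t,s}-\frac12)$. The $g_{t,s}$ are independent and uniform on $[0,1]$, and are independent of $\bar\epsilon$ and $\omega$. Condition on $\bar\epsilon$, take $p$ optimal for $D(\bar\epsilon)$, and use these same $g_{t,s}$ in (8). The DM can do this because $\epsilon$ is known.

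The virtual decisions earn $D(\bar\epsilon)$ in expectation from the rounded rewards. Since $p_{t,s}$ is independent of $g_{t,s}$, the remaining part of the reward contributes

$$\sum_s\sum_{t<T}\eta\,\mathbb E\int_{1-p_{t,s}}^1\big(g-\tfrac12\big)\,dg=\frac{\eta m}{2}.$$

For each $\epsilon$, the modified policy of Lemma 1 is feasible and earns at most $V^*(\epsilon)$. Therefore

$$\mathbb E[V^*(\epsilon)\mid\bar\epsilon]\ge D(\bar\epsilon)+\frac{\eta m}{2}-T^2\sqrt m\ge D(\bar\epsilon)-\frac{T^4}{2\eta}.$$

Combining this with Lemma 2,

$$\mathbb E[D(\epsilon)-V^*(\epsilon)]\le\frac{T^4}{2\eta}+\frac{ST\eta^2}{8\sigma}. \tag{10}$$

Let $\eta_0=T(\sigma/S)^{1/3}$. If $\eta_0\le\sigma$, take $\eta=\sigma/\lceil\sigma/\eta_0\rceil\in[\eta_0/2,\eta_0]$. Then (10) is at most $\frac98T^3(S/\sigma)^{1/3}$. If $\eta_0>\sigma$, then $(S/\sigma)^{1/3}>\sqrt{S/T}$, and (9) gives the same bound. Together with (9), this proves (i). ∎

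### C.2. Proof of Theorem 2(ii)

Place the example of §2.3 in the last two periods, with zero rewards and $N_t=0$ in any earlier periods. Set the unperturbed screening cost to $1/4+\sigma$. The perturbed costs are then $1/4+\delta_s$, with the $\delta_s$ independent and uniform on $[0,\sigma]$. Take

$$N=\big\lfloor\min\{S/16,\ (S/(1280\sigma))^{2/3}\}\big\rfloor\ge1.$$

All costs are at least $1/4$, so (3) and (5) give

$$V^*(\epsilon)\le\tfrac12N-\tfrac12\sqrt{N/8}.$$

In the divisible problem, screen a fraction $1/8$ of each of the $16N$ cheapest applicants. Then $G=X_{16N}/8$ has mean $N$, and $\mathbb E|G-N|\le\sqrt N/4$. The total amount screened is $2N$, and the $16N$-th smallest $\delta_s$ has mean $16N\sigma/(S+1)$. Hence

$$\mathbb ED(\epsilon)\ge\frac N2-\frac{\sqrt N}{8}-\frac{32\sigma N^2}{S}\ge\frac N2-\frac{\sqrt N}{8}-\frac{\sqrt N}{40}.$$

Since $\frac1{2\sqrt8}-\frac18-\frac1{40}>\frac1{40}$, the expected gap is at least $\sqrt N/40$. Finally, $\lfloor x\rfloor\ge x/2$ for $x\ge1$, so $\sqrt N\ge\Gamma/16$. ∎

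### C.3. Proof of Corollary 1

The third claim is Theorem 2(i).

For the second, note that near $\alpha=(1,\theta/2)$ the optimal rule screens the cheapest fraction $2b_2$ of the population. Thus $\phi(b)=b_2/2-2\sigma b_2^2$, and Theorem 1 applies with $\kappa=2\sigma$.

For the first, write the costs as $1/4+\delta_s$. Screening the $2N$ cheapest applicants and admitting all those with $\xi_s=1$ satisfies (1) on average. Hence $L\ge N/2-\sum_{j\le2N}\delta_{(j)}$, where $\delta_{(j)}$ is the $j$-th smallest $\delta_s$. Comparing this with an optimal policy that screens $n$ applicants, and using (3),

$$L-V^*\ge\tfrac12\mathbb E|X_n-N|-\sigma(2N-n)^+.$$

By (4), $(2N-n)^+\le2\,\mathbb E|X_n-N|$. With $\sigma\le1/8$ and (5), this gives $L-V^*\ge\frac14\sqrt{N/8}$ for all $N\ge1$. ∎
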